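# The Doob Drift as a Mean Velocity: An Elementary Proof of the Freidlin–Wentzell–Doob Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion conditioned on a rare transition is steered by the Doob control. The main theorem of Anonymous (2027) states that, as the noise vanishes, the cost of this control along its noise-free path tends to the Freidlin–Wentzell (FW) value function, and its infimum over transit times tends to the quasipotential. The original argument uses viscosity solutions, an assumed convergence, and a finite-noise identity that we show to be false. We prove both limits, for non-gradient drifts and state-dependent noise, from a completed square and one estimate: the Doob drift is close to the mean velocity of the conditioned process. The proof needs no viscosity solutions, large-deviation principle, heat-kernel expansion, or compactness in path space.

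## 1 Introduction

Rare transitions have two classical descriptions. Conditioning gives a controlled diffusion, which Doob's Lagrangian (DL) learns variationally (Du et al., 2024). Large-deviation theory gives a path of least action (Freidlin & Wentzell, 1984). Theorem 3.1 of Anonymous (2027), the central result of that paper, connects the two. With $\varphi$ the noise-free path of the optimal control, $W^\epsilon$ the Doob energy and $z$ the target, it makes three assertions:

$$\text{(i) } \epsilon S^{\rm DL}(\varphi)=W^\epsilon(0,A),\qquad \text{(ii) } \epsilon S^{\rm DL}(\varphi)\to I(0,A),\qquad \text{(iii) } \inf_T\epsilon S^{\rm DL}(\varphi)\to V(A,z).$$

The source deduces (ii) and (iii) from (i). However, its derivation of (i) discards the term $\epsilon\,\mathrm{tr}(a\nabla^2W^\epsilon)$. Already for Brownian motion this term is $\epsilon d/(2(T-t))$, which is not integrable. Assertion (i) in fact holds only in the limit, so (ii) and (iii) need another argument. We know of no earlier complete proof of them.

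Our simplification lies in the tools and in the number of ideas. It is not a saving in length over the source's formal calculation. The source's separate theorem on committor initialization is not considered here.

**Contributions.**

- **One estimate for the Doob drift.** We compare the drift with the mean velocity of the bridge (Lemma 3.2). Over the whole remaining time this controls the singularity at $T$ (Lemma 3.3). Over a short time it gives convergence of the control (Lemma 3.4).
- **The equivalence.** We prove (ii), (iii) and the limiting form of (i), without assuming that $W^\epsilon$ converges (Theorem 3.1).
- **A correction.** A double well satisfying all the hypotheses violates (i) (Section 4).

## 2 Related Work

**Logarithmic transforms.** The control interpretation of $-\epsilon\log h$ is due to Fleming (1977), and Fleming & Sheu (1985) developed it for transition densities. The limit $W^\epsilon\to I$ is classical; see Kifer (1976) for expansions. Our derivation of it follows the control approach, and borrows from Dupuis & Ellis (1997) the idea of removing the noise from the optimally controlled process.

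**Derivatives of the value function.** Fleming (1971) studied small-noise limits of optimal feedback controls. Closest to our estimates are Sheu (1991), who bounds logarithmic derivatives of the density using stochastic control and stochastic parallel translation, and Conlon & Guha (2014), who prove convergence of first derivatives in one dimension with singular terminal data. The near-martingale property of the bridge drift underlies the formula of Bismut (1984) and the consistency losses of Howard et al. (2025). We obtain it by Bernstein's method, integrated along the controlled process as in the adjoint method of Evans (2010). Nikitin (2026) also proves gradient convergence along feedback trajectories, for stationary equations.

**Small-noise bridges.** Huang et al. (2021) study the noise-free bridge equation in connection with most probable paths. Nilsson & Nyquist (2025) prove a Laplace principle for bridges, taking local uniform convergence of the drift as a hypothesis (their Assumption 3.9). Here that convergence must be proved, and the action must also be controlled up to the terminal time.

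## 3 Theory

We first express the excess action of a path as a squared error in its velocity. We then bound the Doob drift near $T$ and identify its limit before $T$. The proofs are in Appendix A.

### 3.1 Background and notation

**Stochastic system.** For $0<\epsilon\le1$ and a Brownian motion $\beta$, consider on $\mathbb R^d$

$$dX_t=b(X_t)\,dt+\sqrt{2\epsilon}\,\sigma(X_t)\,d\beta_t,\qquad a=\sigma\sigma^\top. \tag{1}$$

Fix an initial point $A$ and a target point $z$.

**Freidlin–Wentzell action.** Set

$$L(x,w)=\tfrac14\|w-b(x)\|^2_{a(x)^{-1}},\qquad S_{[t,t']}(\phi)=\int_t^{t'}L(\phi,\dot\phi)\,d\tau. \tag{2}$$

The value function $I(t,x)$ is the infimum of $S_{[t,T]}$ over $H^1$ paths from $x$ to $z$. The quasipotential $V(A,z)$ is the infimum of $I(0,A)$ over $T>0$.

**Assumption 3.1.**

*(a) The coefficients are smooth, $a$ is positive definite, and both $\langle x,b(x)\rangle$ and $\mathrm{tr}\,a(x)$ are at most $C(1+|x|^2)$.*

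*(b) For each $T$, $I\in C^1([0,T)\times\mathbb R^d)$.*

Part (b) is the hypothesis of the source's Lemma 3.2, on which its theorem rests. The source specifies no behavior at infinity. The growth bound in (a) is the usual non-explosion condition, and its double-well and Müller–Brown examples satisfy it.

By the cutoff argument of Appendix B.2, it suffices to treat the case where **$b,\sigma$ and their derivatives are bounded and $a$ is uniformly elliptic**. We assume this from now on. Constants $c,C>0$ may depend on $T$, but never on $\epsilon$.

Since $|w|^2\le C(1+L(x,w))$, Cauchy–Schwarz gives

$$|\phi_{t'}-\phi_t|^2\le C(t'-t)\big(1+S_{[t,t']}(\phi)\big). \tag{3}$$

We also use the completed square

$$L(x,w)+\langle w-b,p\rangle+\langle p,ap\rangle=\tfrac14\|w-b+2ap\|^2_{a^{-1}}. \tag{4}$$

**Doob control.** Conditioning on $X_T=z$ corresponds to $h(t,x)=k^\epsilon_{T-t}(x,z)$, where $k^\epsilon$ is the transition density of (1). The optimal control is $v^*=\nabla\log h$. Write

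$$W^\epsilon=-\epsilon\log h,\qquad p=\nabla W^\epsilon,\qquad u^\epsilon=b-2ap,\qquad H=\langle p,ap\rangle=L(x,u^\epsilon). \tag{5}$$

The backward Kolmogorov equation for $h$ becomes

$$\partial_tW^\epsilon+\langle b,p\rangle+\epsilon\,\mathrm{tr}(a\nabla^2W^\epsilon)=H. \tag{6}$$

**Characteristic path.** Let $\varphi$ solve $\dot\varphi_t=u^\epsilon(t,\varphi_t)$ with $\varphi_0=A$. Because $v^*=-p/\epsilon$,

$$\epsilon S^{\rm DL}_{[0,T],A}(\varphi):=\epsilon\int_0^T\langle v^*,\epsilon a v^*\rangle(t,\varphi_t)\,dt=S_{[0,T]}(\varphi). \tag{7}$$

If $\varphi$ blows up, its action is infinite by (3).

**The bridge.** Fix $(t,x)$. Up to any time $t'<T$, the bridge law is the law of (1) started at $(t,x)$, weighted by $h(t',X_{t'})/h(t,x)$. Expectations $\mathbb E$ involving $X$ refer to this law. By Girsanov's theorem,

$$X_{t'}=x+\int_t^{t'}u^\epsilon(\tau,X_\tau)\,d\tau+M_{t'},$$

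where $M$ is a centered martingale with $\mathbb E\sup|M|^2\le C\epsilon$.

**Standard inputs.** Besides stochastic calculus, we use two facts about uniformly parabolic equations with unit noise. Neither identifies a small-noise limit.

- *Gaussian bounds* (Aronson, 1968). For $0<s\le1$, the transition density of $\mathrm{tr}(a\nabla^2)+\langle b,\nabla\rangle$ lies between $C^{-1}s^{-d/2}e^{-C|x-y|^2/s}$ and $Cs^{-d/2}e^{-|x-y|^2/(Cs)}$. The constant depends only on $d$, the ellipticity, and bounds for $a,\nabla a,b$.
- *Interior estimates* (Lieberman, 1996). For a solution of a linear parabolic equation with smooth coefficients on a unit cylinder, its value and first two spatial derivatives at the top center are at most $C$ times its $L^1$ norm. The constant depends only on $d$, the ellipticity, and bounds for the coefficients and finitely many of their derivatives.

Rescaling and Itô's formula (Appendix A.1) give, with $s=T-t$,

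$$\frac{|x-z|^2}{Cs}-C(s+\epsilon)\ \le\ W^\epsilon(t,x)-\frac{d\epsilon}2\log(\epsilon s)\ \le\ C\Big(\frac{|x-z|^2}{s}+s+\epsilon\Big), \tag{8}$$

$$W^\epsilon(t,x)=\mathbb E\Big[\int_t^{t'}H(\tau,X_\tau)\,d\tau+W^\epsilon(t',X_{t'})\Big]. \tag{9}$$

### 3.2 The excess action

Let $u^0=b-2a\nabla I$, which is continuous for $t<T$.

**Lemma 3.1 (Excess action).** *For every $H^1$ path and $t<t'<T$,*

$$S_{[t,t']}(\phi)+I(t',\phi_{t'})-I(t,\phi_t)=\frac14\int_t^{t'}\|\dot\phi_\tau-u^0(\tau,\phi_\tau)\|^2_{a^{-1}}\,d\tau. \tag{10}$$

Taking $\phi=\varphi$ shows that assertion (ii) concerns the convergence of $u^\epsilon$ to $u^0$, and not only that of $W^\epsilon$ to $I$.

### 3.3 The Doob drift as a mean velocity

**Lemma 3.2 (Mean velocity).** *If $0<\delta\le1$ and $t+\delta<T$, then*

$$\big|\delta\,u^\epsilon(t,x)-\mathbb E[X_{t+\delta}-x]\big|\le C\Big(\mathbb E\int_t^{t+\delta}(t+\delta-\tau)H\,d\tau+\delta^2+\epsilon\delta\Big). \tag{11}$$

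The bridge ends at $z$, so the largest choice of $\delta$ shows that the drift points at the target.

**Lemma 3.3 (Terminal estimate).** *If $0<s=T-t\le1$, then*

$$\Big|u^\epsilon(t,x)+\frac{x-z}{s}\Big|\le C\Big(1+\frac{|x-z|^2}{s}\Big). \tag{12}$$

For small noise the bridge has nearly minimal cost, so a small $\delta$ identifies the limit of the drift.

**Lemma 3.4 (Convergence of the control).** *As $\epsilon\to0$, $W^\epsilon\to I$ and $u^\epsilon\to u^0$ uniformly on compact subsets of $[0,T)\times\mathbb R^d$.*

### 3.4 The equivalence

> **Theorem 3.1 (Optimality equivalence).** *Under Assumption 3.1, for each $T>0$ the characteristic path ends at $z$ for all sufficiently small $\epsilon$, and*
> $$\lim_{\epsilon\to0}\epsilon S^{\rm DL}_{[0,T],A}(\varphi)=\lim_{\epsilon\to0}W^\epsilon(0,A)=I(0,A). \tag{13}$$
> *Moreover,*
> $$\lim_{\epsilon\to0}\ \inf_{T>0}\ \epsilon S^{\rm DL}_{[0,T],A}(\varphi)=V(A,z). \tag{14}$$

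The source's terminal condition assigns infinite cost to a path that misses $z$, and Appendix A reads (14) in this way. Appendix B.1 shows that such a characteristic path has infinite action in any case, so (14) also holds without the convention.

## 4 The finite-noise identity on a double well

Let $d=1$, $a=1$ and $b=-U'$. Take $U$ smooth and even, equal to $|x|$ plus a constant for large $|x|$. Its only critical points are a maximum at $0$ and nondegenerate minima $A=-1$ and $z=1$, where $U=0$.

**The hypotheses hold.** For $x\ne z$ and $s=T-t$, there is a unique $E>0$ with $|\int_x^z(U'^2+E)^{-1/2}|=s$, because $U'(z)=0$ makes the integral diverge at $E=0$. Expanding the action and using $\dot\phi^2+U'^2+E\ge2|\dot\phi|\sqrt{U'^2+E}$ gives

$$I(t,x)=\frac12\Big|\int_x^z\sqrt{U'^2+E}\,\Big|-\frac{Es}4-\frac{U(x)}2.$$

The value is attained by the monotone path of speed $\sqrt{U'^2+E}$. The expression is stationary in $E$, so

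$$\partial_tI=E/4,\qquad 2\partial_xI=\mathrm{sgn}(x-z)\sqrt{U'^2+E}-U'.$$

Both derivatives extend continuously to $x=z$, since $E\le|x-z|^2/s^2$. Thus $I\in C^1$.

**Assertion (i) fails.** The invariant density is $e^{-U/\epsilon}/Z_\epsilon$, and $Z_\epsilon\to0$. By ergodicity, $W^\epsilon(0,A)\to\epsilon\log Z_\epsilon$ as $T\to\infty$. This limit is negative for small $\epsilon$, whereas the action is nonnegative.

Using the terminal data $h(T,\cdot)=\mathbf 1_B$ for a small interval $B$ around $z$ does not help. The invariant mass of $B$ tends to $1/2$, so $\inf_TW^\epsilon(0,A)\to0$. The quasipotential is at least $U(0)>0$, because $L\ge U'\dot\phi$. Hence (i) would contradict (iii).

**Assumption 3.1(b) cannot simply be dropped.** In two dimensions, take $a=\mathrm{Id}$ and $U$ even in $x_2$, with $A$ and $z$ on the axis $x_2=0$. By symmetry $\varphi$ stays on the axis. It either misses $z$ or pays the barrier along the axis, which can be much larger than $V(A,z)$.

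## 5 Conclusion

Both limits in the FW–Doob equivalence follow from comparing the Doob drift with the mean velocity of the bridge. The finite-noise identity is false and is not needed. The distinction matters when the transit time is optimized: the action of the characteristic path recovers the quasipotential, while the Doob energy need not.

## A Theoretical Supplements

### A.1 Proof of (8) and (9)

By Chapman–Kolmogorov, the Gaussian bounds extend to all $s>0$ with extra factors $e^{\mp Cs}$. The process $X_{\epsilon t}/\epsilon$ has unit noise and coefficients $a(\epsilon\,\cdot)$, $b(\epsilon\,\cdot)$, so the bounds apply to it uniformly in $\epsilon$. Scaling back gives (8).

The space-time generator of the bridge is

$$\mathcal D=\partial_t+\langle u^\epsilon,\nabla\rangle+\epsilon\,\mathrm{tr}(a\nabla^2).$$

Equation (6) says that $\mathcal DW^\epsilon=-H$. Itô's formula therefore gives (9), stopped on leaving a large ball.

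To remove the stopping, fix $\epsilon$ and $t'<T$. On $[0,t']\times\mathbb R^d$, the functions $h,\nabla h,\nabla^2h$ are bounded, by (8) and the interior estimates. Since $h\ge0$, Taylor's formula gives $|\nabla h|^2\le2h\sup|\nabla^2h|$. Thus $hW^\epsilon$, $hu^\epsilon$ and $hH$ are bounded.

A stopped bridge expectation of $f$ equals the stopped expectation of $hf/h(t,x)$ under (1). Dominated convergence therefore applies to the stopped values of $W^\epsilon$, $u^\epsilon$, $H$ and $X$. Monotone convergence applies to the integral of $H$. ∎

### A.2 Proof of Lemma 3.1 (Excess action)

Let $g=\partial_tI+\langle b,\nabla I\rangle-\langle\nabla I,a\nabla I\rangle$. The chain rule and (4) give (10) with the extra term $\int_t^{t'}g(\tau,\phi_\tau)\,d\tau$ on the right. We show that $g=0$.

The left side of (10) is nonnegative, by concatenation of paths. A short segment from $(t,x)$ with velocity $u^0(t,x)$ then gives $g(t,x)\ge0$.

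Suppose that $g(t,x)>0$. By (3), there are $c,\delta>0$ such that every path from $(t,x)$ to $(T,z)$ with action at most $I(t,x)+1$ stays in $\{g\ge c\}$ during $[t,t+\delta]$. Its action is therefore at least $I(t,x)+c\delta$. This contradicts the definition of $I$. ∎

### A.3 Proof of Lemma 3.2 (Mean velocity)

Let $P=\nabla^2W^\epsilon$. Differentiating (6), and applying $\mathcal D$ to the coefficients, gives

$$\mathcal Dp_k=\langle p,(\partial_ka)p\rangle+O(|p|+\epsilon|P|),$$

$$\mathcal Da=-2\sum_k(ap)_k\,\partial_ka+O(1),\qquad \mathcal Db=O(1+|p|).$$

We use the product rule $\mathcal D(fg)=f\mathcal Dg+g\mathcal Df+2\epsilon\langle\nabla f,a\nabla g\rangle$. For $u^\epsilon=b-2ap$ it gives

$$|\mathcal Du^\epsilon|\le C(1+H+\epsilon|P|). \tag{15}$$

For $H=\langle p,ap\rangle$, the cubic terms in $2\langle ap,\mathcal Dp\rangle$ and $\langle p,(\mathcal Da)p\rangle$ cancel. Young's inequality then gives

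$$\mathcal DH=2\epsilon\,\mathrm{tr}(aPaP)+O(|p|^2+\epsilon|p||P|)\ \ge\ c\epsilon|P|^2-CH. \tag{16}$$

Put $\theta=t+\delta-\tau\in[0,1]$ and $F(\tau,y)=y+\theta u^\epsilon(\tau,y)$. Then $\mathcal DF=\theta\,\mathcal Du^\epsilon$. We have $\theta|P|\le1+\theta^2|P|^2$ and $\theta^2\mathcal DH=\mathcal D(\theta^2H)+2\theta H$. So (15) and (16) yield, for a constant $C'>0$,

$$|\mathcal DF|\le C'\,\mathcal D(\theta^2H)+C(\theta H+\theta+\epsilon).$$

Integrate along the bridge over $[t,t+\delta]$ and take expectations, localizing as in A.1. The mean increment of $F$ is $\mathbb E[X_{t+\delta}-x]-\delta u^\epsilon(t,x)$. The mean increment of $\theta^2H$ is $-\delta^2H(t,x)\le0$. This proves (11). ∎

### A.4 Proof of Lemma 3.3 (Terminal estimate)

For $0<r<s$, equations (8) and (9) give

$$\mathbb E\int_t^{T-r}H\,d\tau+\frac{\mathbb E|X_{T-r}-z|^2}{Cr}\le C\Big(1+\frac{|x-z|^2}s\Big)+\frac d2\log\frac sr.$$

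In particular, $\mathbb EX_{T-r}\to z$ as $r\to0$. Integrating the same inequality over $r\in(0,s)$ gives

$$\int_t^T(T-\tau)\,\mathbb EH\,d\tau\le C(s+|x-z|^2).$$

Take $\delta=s-r$ in (11), let $r\to0$, and divide by $s$. ∎

### A.5 Proof of Lemma 3.4 (Convergence of the control)

Consider any sequence along which $\epsilon\to0$ and $(t,x)\to(t_0,x_0)$, with $t_0<T$. Write $I_0=I(t_0,x_0)$ and $w_0=u^0(t_0,x_0)$. It suffices to show that $W^\epsilon(t,x)\to I_0$ and $u^\epsilon(t,x)\to w_0$.

**Upper bound on the energy.** Let $\gamma$ be an $H^1$ path from $(t_0,x_0)$ to $(T,z)$, held constant before $t_0$. Solve $dY=\dot\gamma\,d\tau+\sqrt{2\epsilon}\,\sigma(Y)\,d\beta$ with $Y_t=x$. Then $\mathbb E\sup|Y-\gamma|^2\to0$.

By (6) and (4), the drift of $W^\epsilon(\tau,Y_\tau)$ is $H+\langle\dot\gamma-b,p\rangle\ge-L(Y,\dot\gamma)$. Apply Itô's formula up to $T-r$; localization is justified by the quadratic growth in (8). Bounding the terminal value by (8), we get

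$$\limsup W^\epsilon(t,x)\le S_{[t_0,T]}(\gamma)+C\big(|\gamma_{T-r}-z|^2/r+r\big).$$

The last term vanishes as $r\to0$, because $|\gamma_{T-r}-z|^2/r\le\int_{T-r}^T|\dot\gamma|^2$. Hence $\limsup W^\epsilon(t,x)\le I_0$.

**The bridge has nearly minimal cost.** Let $K=\int_t^{T-\epsilon}H(\tau,X_\tau)\,d\tau$. By (8) and (9),

$$\mathbb EK+\frac{\mathbb E|X_{T-\epsilon}-z|^2}{C\epsilon}\le W^\epsilon(t,x)+o(1)\le I_0+o(1). \tag{17}$$

Remove the noise from the bridge by defining a random $H^1$ path:

$$\phi_t=x,\qquad \dot\phi_\tau=u^\epsilon(\tau,X_\tau)\mathbf 1_{\tau<T-\epsilon}+\xi,\qquad \xi=\frac{z-X_{T-\epsilon}+M_{T-\epsilon}}{T-t}.$$

Then $\phi_T=z$. By (17) and the bound on $M$, the quantity $\Delta=|\xi|+\sup_{\tau\le T-\epsilon}|\phi_\tau-X_\tau|$ tends to $0$ in probability. Since $H=L(X,u^\epsilon)$, formula (2) gives

$$|S_{[t,T]}(\phi)-K|\le C(\Delta+\Delta^2)(1+K)+C\epsilon.$$

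This tends to $0$ in probability, because $\mathbb EK$ is bounded.

Now $S_{[t,T]}(\phi)\ge I(t,x)\to I_0$, so the bounded variable $(I_0-K)^+$ tends to $0$ in mean. With (17),

$$\mathbb E|K-I_0|=\mathbb EK-I_0+2\,\mathbb E(I_0-K)^+\to0.$$

Thus the variables $K$ are uniformly integrable, and (17) gives $W^\epsilon(t,x)\to I_0$.

**Its mean velocity is nearly optimal.** Fix a small $\delta>0$. By Lemma 3.1,

$$\frac14\int_t^{t+\delta}\|\dot\phi_\tau-u^0(\tau,\phi_\tau)\|^2_{a^{-1}}\,d\tau\le S_{[t,T]}(\phi)-I(t,x)\to0$$

in probability. By (3), with probability tending to one, $(\tau,\phi_\tau)$ stays within $C\sqrt\delta$ of $(t_0,x_0)$ on this interval. Let $\omega(\delta)$ be the supremum of $|u^0-w_0|$ on that neighborhood, and set

$$Z=\frac1\delta\int_t^{t+\delta}|u^\epsilon(\tau,X_\tau)-w_0|^2\,d\tau.$$

Since $u^\epsilon(\tau,X_\tau)=\dot\phi_\tau-\xi$ here, $(Z-\omega(\delta)^2)^+\to0$ in probability. Also $Z\le C(1+K)/\delta$ is uniformly integrable. Therefore $\limsup\mathbb EZ\le\omega(\delta)^2$.

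The mean velocity $\mathbb E[X_{t+\delta}-x]/\delta$ lies within $\sqrt{\mathbb EZ}$ of $w_0$. The integral term in (11) is at most $C\delta^2(1+\mathbb EZ)$. Lemma 3.2 now gives

$$\limsup|u^\epsilon(t,x)-w_0|\le\omega(\delta)+C\delta\big(1+\omega(\delta)^2\big).$$

Let $\delta\to0$ and use the continuity of $u^0$. ∎

### A.6 Proof of Theorem 3.1 (Optimality equivalence)

**Before the terminal time.** By (3), the paths from $A$ with action at most $I(0,A)+1$ lie in the interior of a fixed closed ball. Fix $\delta\in(0,T)$ and apply (10) to $\varphi$, up to time $T-\delta$ or until it reaches the boundary of the ball. The right side is $o(1)$ by Lemma 3.4. Since $I\ge0$, the boundary is not reached for small $\epsilon$, and

$$S_{[0,T-\delta]}(\varphi)+I(T-\delta,\varphi_{T-\delta})=I(0,A)+o(1). \tag{18}$$

Applying (3) to near-minimizers from $(T-\delta,\varphi_{T-\delta})$ gives $|\varphi_{T-\delta}-z|<C_1\sqrt\delta$ for small $\epsilon$, with $C_1$ independent of $\delta$.

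**Near the terminal time.** Use this bound with a small $\delta=\delta_0$, and put $\rho(s)=C_1\delta_0^{-1/4}s^{3/4}$. We claim that

$$|\varphi_t-z|<\rho(s)\qquad\text{whenever } 0<s=T-t\le\delta_0.$$

This holds at $s=\delta_0$. At a first time of equality, Lemma 3.3 would give

$$\frac d{dt}|\varphi_t-z|\le-\frac\rho s\Big(1-\frac{Cs}\rho-C\rho\Big)<-\frac{3\rho}{4s}=\frac d{dt}\rho(T-t).$$

The strict inequality holds once $\delta_0$ is small, independently of $\epsilon$, because $s/\rho+\rho\le(C_1^{-1}+C_1)\sqrt{\delta_0}$. It is impossible at a first contact, which proves the claim.

Hence $\varphi_T=z$, and (12) gives $|\dot\varphi_t|\le Cs^{-1/4}$. So $S_{[T-\delta,T]}(\varphi)\le C\sqrt\delta$ for all $\delta\le\delta_0$. With (18),

$$I(0,A)\le S_{[0,T]}(\varphi)\le I(0,A)+o(1)+C\sqrt\delta.$$

Let $\epsilon\to0$ and then $\delta\to0$. Together with (7) and Lemma 3.4, this proves (13).

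**The transit time.** Every path from $A$ to $z$ has action at least $V(A,z)$. So the infimum in (14) is at least $V(A,z)$ for every $\epsilon$. By (13), its limit superior is at most $I(0,A)$ for each fixed $T$. Taking the infimum over $T$ proves (14). ∎

## B Removing the two conventions

### B.1 A characteristic path of finite action ends at the target

Fix $\epsilon$ and $T$, and let $\ell$ be the distance of the complete Riemannian metric $a^{-1}$. We use two textbook facts (do Carmo, 1992, Chapter 13). An interior point of a minimizing geodesic from $z$ is not in the cut locus of $z$, and $\ell(\cdot,z)^2$ is smooth off that locus.

**The cut locus is empty.** For a path of duration $r$, the triangle inequality in $L^2$ gives

$$\Big|\sqrt{4rS(\phi)}-\Big(r\int\|\dot\phi\|^2_{a^{-1}}\Big)^{1/2}\Big|\le Cr.$$

In particular, $4sI(T-s,x)=\ell(x,z)^2+O(s)$ locally uniformly.

Fix $x\ne z$. By Peano's theorem, follow $u^0$ backward from $(T-s,x)$ until time $s$ has elapsed or the $\ell$-distance from $x$ reaches $1$. Call the duration $\lambda s$ and the point reached $x'$. The right side of (10) vanishes on this path, so

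$$\frac{\ell(x',z)^2}{1+\lambda}\ge\ell(x,z)^2+\frac{\ell(x',x)^2}\lambda-O(s).$$

Either $\lambda=1$ or $\ell(x',x)=1$, so $\lambda$ stays bounded away from zero. Pass to a subsequential limit of $(\lambda,x')$ as $s\to0$.

The reverse inequality follows from Cauchy–Schwarz and the triangle inequality, so both are equalities in the limit. That is,

$$\ell(x',x)=\lambda\ell(x,z)>0,\qquad \ell(x',z)=\ell(x',x)+\ell(x,z).$$

Thus $x$ is interior to a minimizing geodesic from $z$. It follows that $\ell(x,z)^2/(4(1-t))$, the value function for zero drift and horizon $1$, is smooth.

**The drift blows up away from $z$.** By a time change, $s\,u^\epsilon(T-s,\cdot)$ is the initial Doob drift for horizon $1$, noise $\epsilon s$ and drift $sb$. Apply A.5 to this family as $s\to0$, with the zero-drift problem as its limit. The constants in (8) and (11) are uniform in $s$. The Lagrangians differ by $O(s)(1+|w|^2)$, which vanishes in both cost comparisons in A.5. Hence, locally uniformly,

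$$s\,u^\epsilon(T-s,x)\to-\tfrac12a(x)\nabla_x\big[\ell(x,z)^2\big].$$

The limit has $a^{-1}$-norm $\ell(x,z)$.

If $\varphi$ has finite action, then $\dot\varphi\in L^2$ and the limit $\varphi_T$ exists. If $\varphi_T\ne z$, then $|\dot\varphi_t|\ge c/(T-t)$ near $T$, a contradiction. ∎

### B.2 Unbounded coefficients

We use the classical principle of not feeling the boundary; see Neel & Sacchelli (2022) for its use with logarithmic derivatives. Assume only Assumption 3.1, and let $k^\epsilon$ be the minimal transition density.

**Confinement.** For $\psi=\log(1+|x|^2)$, the quantities $\langle b,\nabla\psi\rangle$, $|\mathrm{tr}(a\nabla^2\psi)|$ and $\langle\nabla\psi,a\nabla\psi\rangle$ are bounded above. This has two consequences for starting points in a bounded set.

First, along a path of duration $s$ and action $S$, the function $\psi$ increases by at most $C(s+\sqrt{sS})$. The deterministic arguments in A.2, A.6 and B.1 therefore take place in fixed balls, where the coefficients are bounded. The same estimate with zero drift shows that $\ell$ is complete.

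Second, by the exponential martingale inequality, (1) reaches $\{|x|=R\}$ within time $s\le T$ with probability at most $e^{-m/(\epsilon s)}$. Here $m=m(R)\to\infty$ as $R\to\infty$.

It remains to recover Lemma 3.4, and to recover Lemma 3.3 near $(T,z)$ for small $\epsilon$, which is the only place where A.6 uses it.

**Truncation.** Let $0\le\chi\le1$ be a smooth compactly supported cutoff equal to $1$ on $\{|x|\le R\}$. Use tildes for the problem with coefficients $\chi b$ and $\chi a+(1-\chi)\mathrm{Id}$. The confinement bounds hold for it uniformly in $R$.

Fix a compact set $\mathcal K\subset[0,T)\times\mathbb R^d$, and let $N=1+\max_{\mathcal K}I$. For large $R$, paths from $\mathcal K$ of action at most $N$, in either problem, never meet the truncation. Section A.5 needs Lemma 3.1 only for such paths. So $\tilde W^\epsilon\to I$ and $\tilde u^\epsilon\to u^0$ uniformly on $\mathcal K$.

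**Comparison.** For $|x-z|\ge2$ we have $h,\tilde h\le C\epsilon^{-d}$. Indeed, in the terminal variable each density solves the forward equation near $z$, has mass at most one, and extends by zero to negative times. The interior estimate on a cylinder of radius and duration $\epsilon$ gives the bound.

Let $f=h-\tilde h$ and $s=T-t$. The strong Markov property at $\{|x|=R\}$ gives $|f|\le C\epsilon^{-d}e^{-m/(\epsilon s)}$ on a fixed bounded set, which we take to contain neighborhoods of $z$ and of the spatial projection of $\mathcal K$. There $f$ solves the backward equation and extends by zero to $s\le0$. The interior estimate therefore gives the same bound for $\epsilon|\nabla f|$.

Put $\eta=(|f|+\epsilon|\nabla f|)/\tilde h$. Whenever $\eta\le1/2$,

$$|W^\epsilon-\tilde W^\epsilon|\le2\epsilon\eta,\qquad |u^\epsilon-\tilde u^\epsilon|\le C\eta(1+|\tilde u^\epsilon|).$$

On $\mathcal K$ we have $\tilde h\ge e^{-N/\epsilon}$ for small $\epsilon$. Choosing $R$ with $m>TN$ gives $\eta\to0$, and hence Lemma 3.4.

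For $s$ and $|x-z|$ below a small constant, (8) gives $\tilde h\ge ce^{-m/(2\epsilon s)}$. So $\eta\le s$ for small $\epsilon$. Since $|\tilde u^\epsilon|\le C/s$ there, (12) passes from $\tilde u^\epsilon$ to $u^\epsilon$.

All these bounds are uniform when $b$ is multiplied by a number in $[0,1]$, so they also cover the rescaled family in B.1. This proves Theorem 3.1 under Assumption 3.1 alone. ∎
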